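# Structure Learning in Nonparanormal Models under Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparanormal vector is a Gaussian vector whose coordinates have passed through unknown increasing functions. Its latent correlation matrix can be estimated from ranks at the Gaussian rate. We determine what happens when each coordinate also carries Gaussian noise of known variance $\sigma^2\le 1$. For bi-Lipschitz transformations with $s$ bounded derivatives, $p$ variables and $n$ samples, the minimax entrywise error is of order
$$\sqrt{\frac{\log p}{n}}+\left(\frac{\sigma^2}{\log (n/\log p)}\right)^{s}.$$
At any fixed positive noise level, even a single correlation therefore has a logarithmic rate.

We also find the noise level at which graph recovery breaks down. If edges have strength at least $\theta$, the Gaussian sample size $O(\theta^{-2}\log p)$ suffices up to $\sigma^2\asymp\theta^{1/s}\log(1/\theta)$. Beyond that order, no sample size of the form $\mathrm{poly}(1/\theta)\log p$ suffices. The lower bounds use smooth increasing functions that imitate a random channel exactly at low frequencies.

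## 1 Introduction

Gaussian graphical models encode conditional independence in the zeros of a precision matrix. The nonparanormal model (Liu et al., 2009) keeps this encoding and drops the Gaussian marginals. It sets $X_j=f_j(Z_j)$, where $Z\sim\mathcal N(0,\Sigma)$ and the $f_j$ are unknown increasing functions. The graph of $X$ is then the off-diagonal support of $\Omega=\Sigma^{-1}$. Ranks do not depend on the $f_j$, so the added generality costs nothing in the rate of estimation.

Variables are often read through a noisy instrument, which returns
$$Y_j=f_j(Z_j)+\sigma W_j,\qquad 1\le j\le p, \tag{1}$$
with independent standard normal errors $W_j$. The ranks now depend on the $f_j$, and the marginals of $X$ can be estimated only at a logarithmic rate. This does not decide the rate for $\Sigma$, since a finite-dimensional parameter can be easy to estimate when the nuisance is hard. We ask for the minimax rate for $\Sigma$ in (1), and for the amount of noise that graph recovery can tolerate.

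### 1.1 Related Works

**Unknown marginals without noise.** Liu et al. (2009) analysed truncated normal scores. Liu et al. (2012) and Xue and Zou (2012) reached the rate $\sqrt{\log p/n}$ with rank correlations. Klaassen and Wellner (1997) and Hoff et al. (2014) studied efficiency in fixed dimension.

**Noise with Gaussian marginals.** Here one subtracts the noise covariance and retains the parametric rate (Loh and Wainwright, 2012).

**Unknown marginals with noise.** The closest result is due to Zhang et al. (2022), who observe $d>p$ noisy linear measurements of each sample. They reduce the noise by least squares, deconvolve the marginals and form truncated normal scores. Their error bound is $n^{-1/4}+(d-p)^{-\beta/4}$ up to logarithms, with $\beta\le1/2$, so consistency requires the effective noise to vanish. Kitagawa et al. (2018) give small-noise corrections for rank correlations, and Sarkar et al. (2021) give Bayesian copula deconvolution methods. We know of no earlier lower bound for $\Sigma$ in (1) beyond the parametric one.

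**Deconvolution.** Under fixed Gaussian noise, a distribution function with $s$ derivatives has the rate $(\log n)^{-s/2}$ (Fan, 1991). Our rate is its square, a relation familiar from quadratic functionals (Butucea, 2007).

### 1.2 Contributions

- We determine the minimax rate for $\Sigma$ up to constants, jointly in $n$, $p$ and $\sigma$ (Theorems 1 and 3).
- We determine, up to constants, the largest noise level at which the graph can be learned from $\mathrm{poly}(1/\theta)\log p$ samples (Corollary 5). At fixed noise, the sample size is exponential in a power of $1/\theta$, even with three variables.
- Assuming only bounded marginal densities, we improve both exponents in the bound of Zhang et al. (2022) to $1/2$ (Section 3.3).

## 2 Problem Formulation

We observe $n$ independent copies of $Y$ in (1). Here $\Sigma$ is a correlation matrix, $p\ge2$, and $\sigma\in[0,1]$ is known. Fix $L\ge2$.

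**Definition 1 (Transformation classes).** For an integer $s\ge1$, the class $\mathcal F_{s}$ consists of the $C^s$ functions with $1/L\le f'\le L$ and $|f^{(k)}|\le L$ for $2\le k\le s$. The larger class $\mathcal F_{1/2}$ consists of all strictly increasing $f$ such that $f(Z_1)$ has a density bounded by $L$.

**Definition 2 (Graph class).** The class $\mathcal G(\theta,M)$ consists of the invertible correlation matrices for which every column of $\Omega$ has $\ell_1$ norm at most $M$, and every nonzero off-diagonal entry of $\Omega$ has magnitude at least $\theta$.

Throughout,
$$N=\frac{n}{\log p},\qquad r=N^{-1/2}+\Big(\frac{\sigma^2}{\log N}\Big)^{s}.$$

**Notations.** Positive constants $c,C,N_0$ depend only on $s$ and $L$ unless stated otherwise, and may change between lines. We assume $N\ge N_0$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm. Total variation distance is written $\mathrm{TV}$.

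The density of $\mathcal N(0,v)$ is $\gamma_v$, with $\gamma=\gamma_1$, and $\Phi$ is the standard normal distribution function. The Fourier transform is $\mathscr Fu(\omega)=\int u(x)e^{-\mathrm i\omega x}dx$, and the *spectrum* of $u$ is the support of $\mathscr Fu$. We fix a real even Schwartz function $K$ with $\mathscr FK=1$ on $[-1,1]$ and $\mathscr FK=0$ outside $[-2,2]$, and put $K_h=h^{-1}K(\cdot/h)$. This kernel integrates to one, and its moments of positive order vanish.

## 3 Upper Bounds

### 3.1 Estimator Design Intuition

Errors in the normal scores affect their correlation only at second order. This is a local form of the maximal correlation property of the Gaussian (Lancaster, 1957).

**Lemma 1.** Let $Z_1,Z_2$ be jointly standard normal with correlation $\rho$. If $\|u_j(Z_j)-Z_j\|_2\le\delta\le1/2$ for $j=1,2$, then
$$|\mathrm{Corr}(u_1(Z_1),u_2(Z_2))-\rho|\le8\delta^2 .$$

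To use this lemma, we need moments of the estimated scores at the unobserved $X$. Define $D_h$ by $\mathscr FD_h(\omega)=e^{\sigma^2\omega^2/2}\mathscr FK(h\omega)$. If $u$ is bounded and has spectrum inside $(-1/h,1/h)$, then
$$\mathbb E\,(D_h*u)(x+\sigma W_1)=(K_h*u)(x)=u(x). \tag{2}$$
We smooth each score so that both it and its square satisfy (2). The required moments then have unbiased estimates, in the manner of Stefanski (1989).

> **Algorithm 1: Estimation of the latent correlation matrix.**
>
> **Input:** the samples and $\sigma,s,L$. Form $J=\lceil48\log p\rceil$ disjoint groups, each with two halves of size $m=\lfloor n/(2J)\rfloor$. For a large constant $C_0$, set
> $$h=\max\{20\sigma\sqrt{s/\log m},\ m^{-1/(4s)}\},\qquad \tau=C_0h^{2s}.$$
> Run Stages I–III in each group.
>
> **Stage I.** Let $\widehat G_j$ be the empirical distribution function of $Y_j$ on the first half. Set $\widehat F_j=D_h*\widehat G_j$.
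>
> **Stage II.** Clip $\widehat F_j$ to $[\tau,1-\tau]$ and apply $\Phi^{-1}$, obtaining $\tilde g_j$. Set $\hat g_j=K_{5h}*\tilde g_j$.
>
> **Stage III.** Put $T_j=(D_h*\hat g_j)(Y_j)$ and $S_j=(D_h*\hat g_j^2)(Y_j)$. With bars denoting averages over the second half, set
> $$\hat\rho_{ij}=\frac{\overline{T_iT_j}-\bar T_i\bar T_j}{\sqrt{(\bar S_i-\bar T_i^2)(\bar S_j-\bar T_j^2)}},\qquad i\ne j.$$
> Set $\hat\rho_{ij}=0$ if either variance estimate is not positive.
>
> **Output:** $\widehat\Sigma$, with unit diagonal and $\widehat\Sigma_{ij}$ a median of the $J$ values of $\hat\rho_{ij}$.

Clipped normal scores are due to Liu et al. (2009), and Zhang et al. (2022) applied them to a deconvolved distribution function. Sample splitting with a second-order remainder is standard in semiparametric estimation (Chernozhukov et al., 2018).

### 3.2 Properties of the Estimator

**Theorem 1.** Let $s\in\{1/2,1,2,\dots\}$ and $f_1,\dots,f_p\in\mathcal F_s$. For every correlation matrix $\Sigma$, with probability at least $1-p^{-4}$,
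$$\|\widehat\Sigma-\Sigma\|_\infty\le Cr .$$

Passing $\widehat\Sigma$ to the CLIME program of Cai et al. (2011) gives the graph.

**Corollary 2.** If also $\Sigma\in\mathcal G(\theta,M)$ and $\theta\ge CM^2r$, the graph can be recovered exactly with probability at least $1-p^{-4}$.

The proofs are in Appendix A.

### 3.3 Discussions

**Correlated noise.** Suppose the noise is Gaussian with a known covariance whose diagonal entries are at most $\sigma^2/2$. Each $2\times2$ principal block is then at most $\sigma^2I$. Adding independent Gaussian noise to a pair of coordinates therefore puts that pair in the form (1). The proof of Theorem 1 treats pairs separately, so its conclusion still holds.

**Linear measurements.** Suppose we observe $\Psi X+\sigma_0W$, where the known matrix $\Psi\in\mathbb R^{d\times p}$ has independent standard normal entries. Least squares leaves noise with covariance $\sigma_0^2(\Psi^\top\Psi)^{-1}$. Each diagonal entry of $(\Psi^\top\Psi)^{-1}$ is the reciprocal of a $\chi^2_{d-p+1}$ variable.

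If $d-p\ge C(\log p+\sigma_0^2)$, the preceding paragraph applies with high probability with $\sigma^2=4\sigma_0^2/(d-p)$. For bounded marginal densities, the error is thus at most
$$C\sqrt{\frac{\log p}{n}}+\frac{C\sigma_0}{\sqrt{(d-p)\log N}}.$$

## 4 Lower Bounds

In this section and Appendix B, $s\ge1$ is an integer and $\psi(y)=\cos(2\pi y)$.

### 4.1 Construction Intuition

A small, fast oscillation in $f_j$ acts like extra noise on $X_j$. We first construct indistinguishable models in which the phase $y$ of this oscillation is random. We then replace the phase by a deterministic function of the latent variable.

**Definition 3.** A *phase kernel* is a measurable function $\kappa(u,y)$, smooth and 1-periodic in $y$, with $\int_0^1\kappa(u,y)dy=1$ for every $u$. It is *$\eta$-flat* if $|\partial_y^j(\kappa-1)|\le\eta$ for $0\le j\le s-1$.

For $\eta<1$, such a kernel is a conditional density on $[0,1]$. The next lemma removes the randomness. Its proof matches low frequencies exactly by displacing quadrature nodes, a device related to click modulation (Logan, 1984).

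**Lemma 2.** There is $\eta_0\in(0,1)$, depending only on $s$, with the following property. Let $\kappa$ be $\eta_0$-flat and $0<H\le\sigma\le1$. Then there is $\vartheta\in C^s(\mathbb R)$, with $|\vartheta^{(k)}|\le CH^{-k}$ for $1\le k\le s$, such that
$$\mathrm{TV}\big(\lambda U+\alpha\psi(y)+\sigma W,\ \lambda U+\alpha\psi(\vartheta(U))+\sigma W\big)\le C\sigma^{-1}e^{-c\sigma^2/H^2}.$$
This holds for all $\lambda\in[1,2]$, all $|\alpha|\le1$, and every Gaussian $U$ with arbitrary mean and variance in $[1/4,2]$. Here $y$ has conditional density $\kappa(U,\cdot)$, and $W$ is an independent standard normal.

In a Gaussian errors-in-variables model, noise can be attributed to either variable. Non-Gaussianity typically removes this ambiguity (Reiersøl, 1950). The next lemma restores it for bounded noise, by letting the noise law depend slightly on the latent variable.

**Lemma 3.** Let $A>0$ and $B\ge1$ satisfy $AB\le c$. Put $v_0=4/3$ and $v_1=4/3+A^2/2$. There are $\eta_0$-flat kernels $\kappa_0,\kappa_1$ such that
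$$\mathrm{TV}\Big(\big(2U_0+A\psi(y_0),\ U_0+\xi\big),\ \big(U_1+\xi,\ 2U_1-2A\psi(y_1)\big)\Big)\le Ce^{-cB^2}.$$
Here $U_i\sim\mathcal N(0,v_i-1)$, the phase $y_i$ has conditional density $\kappa_i(U_i,\cdot)$, and $\xi$ is an independent standard normal.

The latent correlations of these two models are $\sqrt{1-1/v_i}$, which differ by order $A^2$. We can take $H\asymp\sigma/\sqrt{\log N}$ and $A\asymp H^s$, which gives the second term of $r$.

### 4.2 Limits of Estimation and Graph Recovery

**Theorem 3.** For every estimator $\widehat\Sigma$, there is a model with all $f_j\in\mathcal F_s$ under which
$$\mathbb P\big(\|\widehat\Sigma-\Sigma\|_\infty\ge cr\big)\ge1/3 .$$
The matrix $\Sigma$ may be taken block diagonal, with blocks of size at most two and eigenvalues in $[1/3,5/3]$.

For the graph, put $\ell=1+\lfloor\log N/\log(e/\sigma)\rfloor$, with $\ell=1$ when $\sigma=0$.

**Theorem 4.** Let $p\ge3$ and
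$$\theta\le c\Big[N^{-1/2}+\ell^{-(s+4)}\Big(\frac{\sigma^2}{\log N}\Big)^s\Big].$$
Every graph estimator errs with probability at least $1/3$ on some model with $\Sigma\in\mathcal G(\theta,4)$, all $f_j\in\mathcal F_s$, and maximum degree at most two.

If $\sigma\le N^{-a}$ for a fixed $a>0$, then $\ell$ is bounded, and Theorem 4 matches Corollary 2. This gives the following threshold.

**Corollary 5.** Fix $M\ge4$ and $k\ge2$. Consider graph recovery over $\mathcal G(\theta,M)$ and $\mathcal F_s$, with $p\ge3$ and $\theta$ sufficiently small. Constants here may also depend on $M$ and $k$.

1. If $\sigma^2\le c\,\theta^{1/s}\log(1/\theta)$, then $C\theta^{-2}\log p$ samples suffice.
2. If $\sigma^2\ge C\theta^{1/s}\log(1/\theta)$, every estimator using at most $\theta^{-k}\log p$ samples has worst-case error probability at least $1/3$.

### 4.3 Discussions

**Maximum noise level $\sigma$.** By Theorems 1 and 3, the correlation matrix retains the Gaussian rate exactly when $\sigma^2=O(N^{-1/(2s)}\log N)$.

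**Minimum sample size $n$.** At fixed $\sigma>0$, entrywise accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/s}))\log p$ samples. Graph recovery takes between $\exp(c\theta^{-1/(2s+4)})\log p$ and $\exp(C\theta^{-1/s})\log p$ samples, with constants now depending on $\sigma$ and $M$.

**Source of the difficulty.** For $i\neq j$, Gaussian integration by parts shows that $\mathrm{Cov}(Y_i,Y_j)$ has derivative $\mathbb E f_i'(Z_i)f_j'(Z_j)\in[L^{-2},L^2]$ in $\Sigma_{ij}$. With known transformations, $\Sigma_{ij}$ therefore has the parametric rate. With unknown transformations, marginal independence can still be tested at that rate. The logarithmic barrier concerns the size of a correlation and conditional independence.

## 5 Conclusions

We found the minimax rate for the latent correlation matrix of a smooth nonparanormal model under Gaussian measurement error, and the noise threshold for learning its graph from polynomially many samples. Two gaps remain. At fixed noise, the power of $1/\theta$ in the exponent of the graph sample size is only bracketed. For the bounded-density class $\mathcal F_{1/2}$, we do not claim that Theorem 1 is optimal.

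## Appendix A. Analysis of the Estimator

### A.1 Notations

We have $m\asymp N$ and $h^{2s}\asymp r$. By increasing $N_0$, we may assume that $h$ and $\tau$ are below any fixed constant. When discussing one coordinate, we drop its index and write $F$ and $G$ for the distribution functions of $X$ and $Y$. Both are $L$-Lipschitz, and $F(X)=\Phi(Z)$.

Put $b=1/(64s)$ and $\lambda=\sigma^2/h^2\le(\log m)/(400s)$. The $k$th derivative of $e^{\lambda\omega^2/2}\mathscr FK(\omega)$ is supported in $[-2,2]$ and bounded by $C_ke^{3\lambda}$. Fourier inversion gives, for each $k\ge0$,
$$\int D_h=1,\qquad\int|D_h(t)|(1+|t|/h)^k\,dt\le C_km^{b/2}. \tag{3}$$
We also use
$$m^{-1/2}(1+m^bh^{1/14})^2\le4h^{2s}. \tag{4}$$
If $m^bh^{1/14}\le1$, this follows from $h^{2s}\ge m^{-1/2}$. Otherwise $h^{2s}\ge m^{-28sb}\ge m^{-1/2+2b}$, and it follows from $h\le1$.

### A.2 Proofs of Theorem 1 and Corollary 2

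*Proof of Theorem 1.* Fix a group and a pair $i\ne j$.

**Step I: the scores.** By Lemma 4 below and Markov's inequality, with probability at least $7/8$ both coordinates satisfy
$$\|\widehat F-K_h*F\|_\infty\le C_1h^{2s}. \tag{5}$$
The constant $C_1$ does not depend on $C_0$. Condition on a first half for which (5) holds. Lemmas 5 and 1 give
$$|\mathrm{Corr}(\hat g_i(X_i),\hat g_j(X_j))-\Sigma_{ij}|\le Ch^{2s}.$$

**Step II: the moments.** Both $\hat g_j$ and $\hat g_j^2$ are bounded and have spectrum in $[-4/(5h),4/(5h)]$. By (2) and independence of the noises, the five averages in Stage III are unbiased for the first and second moments of $(\hat g_i(X_i),\hat g_j(X_j))$.

By Lemma 6, Cauchy–Schwarz and (4), each average has standard deviation at most $Ch^{2s}$. By Chebyshev's inequality, all five errors are at most $Ch^{2s}$ with probability at least $7/8$. The scores have bounded means and variances in $[1/4,9/4]$, so the correlation is a Lipschitz function of the five moments nearby. Thus $|\hat\rho_{ij}-\Sigma_{ij}|\le Cr$ with overall probability at least $3/4$.

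**Step III: the median.** By Hoeffding's inequality, the median violates this bound with probability at most $e^{-J/8}\le p^{-6}$. A union bound over pairs finishes the proof. ∎

*Proof of Corollary 2.* Suppose $\|\widehat\Sigma-\Sigma\|_\infty\le\varepsilon:=Cr$. Let $w$ minimize $\|w\|_1$ subject to $\|\widehat\Sigma w-e_j\|_\infty\le M\varepsilon$. The column $\Omega e_j$ is feasible, so $\|w\|_1\le M$. Hence
$$\|w-\Omega e_j\|_\infty\le M\|\Sigma w-e_j\|_\infty\le2M^2\varepsilon .$$
If $\theta>4M^2\varepsilon$, thresholding at $\theta/2$ recovers the neighbours of $j$. ∎

### A.3 Supporting Lemmas

*Proof of Lemma 1.* Write $u_j(Z_j)=\mu_j+a_j(Z_j+R_j)$, where $R_j$ is a function of $Z_j$ orthogonal to $1$ and $Z_j$. Then $a_j\ge1/2$ and $t_j:=\|R_j\|_2\le2\delta$. Since $\mathbb E[Z_1\mid Z_2]=\rho Z_2$, we have $\mathbb EZ_1R_2=0$, and likewise $\mathbb EZ_2R_1=0$. The correlation is therefore
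$$\frac{\rho+\mathbb ER_1R_2}{\sqrt{(1+t_1^2)(1+t_2^2)}}.$$
It differs from $\rho$ by at most $t_1t_2+(t_1^2+t_2^2)/2\le8\delta^2$. ∎

**Lemma 4.** $\mathbb E\|\widehat F-K_h*F\|_\infty\le Ch^{2s}$.

*Proof.* Let $\Delta=\widehat G-G$. Since $D_h*G=K_h*F$ and $\int D_h=1$,
$$\|\widehat F-K_h*F\|_\infty\le\|\Delta\|_\infty+\int|D_h(t)|\sup_x|\Delta(x-t)-\Delta(x)|\,dt .$$
The first term has mean at most $Cm^{-1/2}$ by Fact 1.

For the second, split the line into $m$ cells of $G$-probability $1/m$. An interval of length $|t|$ lies between two runs of consecutive cells whose probabilities differ by at most $2/m$ and are at most $L|t|+2/m$. There are at most $m^2$ runs. Fact 1 and $h\ge m^{-1/2}$ give
$$\mathbb E\sup_x|\Delta(x-t)-\Delta(x)|\le C\sqrt{(h+|t|)(\log m)/m}.$$
By (3), the total is at most $Cm^{-1/2}(1+m^b\sqrt h)$. Now apply (4). ∎

**Lemma 5.** Suppose (5) holds and $C_0$ is large enough. Then $\|\hat g\|_\infty\le C\sqrt{\log m}$. Moreover, for a fresh sample and every $t\in\mathbb R$,
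$$\|\hat g(X)-Z\|_2\le Ch^s,\qquad\|\hat g(X+t)-Z\|_2\le C\sqrt h\,(1+|t|/h)^{s+1}.$$

*Proof.* The sup-norm bound follows from $\tau\ge m^{-1/2}$. For $x=f(z)$, write $q=\Phi(-|z|)$. At $z=Z$, this is uniform on $(0,1/2)$.

**Case I: integer $s$.** Let $g=f^{-1}$. Its derivatives of orders $1,\dots,s$ are bounded, and $F=\Phi\circ g$. Thus $F^{(s)}$ is bounded, and $|F^{(s)}(x+t)|\le Cq^{3/4}$ for $|t|\le1$. Apply Taylor's formula to $K_h*F$ and split the integral at $|t|=1$. With (5), this gives
$$|\widehat F(x)-F(x)|\le e:=C_2(h^sq^{3/4}+h^{2s}),$$
where $C_2$ does not depend on $C_0$.

Put $\mu=\max(q,\tau)$. Then $e\le C_2(C_0^{-1/2}+C_0^{-1})\mu\le\mu/2$ for large $C_0$. Clipping is a contraction, and the clipped value of $F(x)$ is at distance $\mu$ from $\{0,1\}$. Let $\Phi(-z_\tau)=\tau$. By Fact 2, the function $u=\tilde g-g$ satisfies
$$|u(x)|\le Ce/\mu+(|z|-z_\tau)_+ .$$
The right side is at most $C(1+|z|)$. It is also at most
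$$Ch^sq^{-1/4}+C\min(1,\tau/q)+(|z|-z_\tau)_+ .$$
At $z=Z$, each of these three terms has second moment at most $Ch^{2s}$. Hence $\|u(X)\|_2\le Ch^s$.

For shifts, use $F'(x-t)/F'(x)\le L^2e^{L|t||z|}$. If $0<|t|\le1$, splitting at $|Z|=1/|t|$ gives
$$\mathbb Eu(X+t)^2\le Ch^{2s}+C\,\mathbb E\big[(1+|Z|)^2e^{L|Z|};\,|Z|>1/|t|\big]\le C(h+|t|)^{2s}.$$
For $|t|>1$, the same final bound follows from $|u(X+t)|\le C(1+|Z|+|t|)$.

Now $\hat g-g=K_{5h}*u+(K_{5h}*g-g)$, and the last term is uniformly at most $Ch^s$ by Taylor's formula. Minkowski's inequality gives $\|(\hat g-g)(X+t)\|_2\le C(h+|t|)^s$. Both claims follow, since $|g(X+t)-Z|\le L|t|$.

**Case II: $s=1/2$.** Since $F$ is Lipschitz, (5) gives $|\widehat F(X+t)-\Phi(Z)|\le e:=\tau+L|t|$ for large $C_0$.

On $\{q\ge2e\}$ there is no clipping, and Fact 2 gives $|\tilde g(X+t)-Z|\le Ce/q$. On $\{q<2e\}$, the clipped value is within $2e$ of $\Phi(Z)$, so Fact 2 gives the bound $C\log(1+2e/\tau)+C\log(1+2e/q)$. Integrating over $q$,
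$$\|\tilde g(X+t)-Z\|_2^2\le Ce\big(1+\log^2(1+2e/\tau)\big)\le Ce^2/\tau\le Ch(1+|t|/h)^2 .$$
Convolution with $K_{5h}$ and Minkowski's inequality prove both claims. ∎

**Lemma 6.** Conditionally on a first half satisfying (5), both $\|T\|_4$ and $\|S\|_4$ are at most $C(1+m^bh^{1/14})$.

*Proof.* For $k\in\{1,2\}$, put $V_t=\hat g(Y-t)^k-Z^k$. Then
$$(D_h*\hat g^k)(Y)=Z^k+\int D_h(t)V_t\,dt .$$
Lemma 5 gives $\|V_t\|_8\le C\log m$. Apply Lemma 5 conditionally on $W$, and use Cauchy–Schwarz and $\sigma/h\le\sqrt{\log m}$. This gives
$$\|V_t\|_1\le(\log m)^C\sqrt h\,(1+|t|/h)^{s+1}.$$
Hölder's inequality gives $\|V_t\|_4\le\|V_t\|_1^{1/7}\|V_t\|_8^{6/7}$. By Minkowski's inequality and (3), the integral has $L^4$ norm at most $Cm^{b/2}(\log m)^Ch^{1/14}\le Cm^bh^{1/14}$. ∎

## Appendix B. Analysis of the Lower Bounds

### B.1 Main Structure

**Reduction to two models.** Suppose two models on $k\in\{2,3\}$ variables have observed laws $P_0,P_1$ with
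$$1-\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\ge p^{-1/10}. \tag{6}$$
Form $b=\lfloor p/k\rfloor$ independent blocks, and choose the model of each block by a fair coin. Make any remaining coordinates independent standard normals. The posterior factors over blocks, so any procedure identifies all the coins with probability at most $(1-p^{-1/10}/2)^b$. Since $p\le5b$, this is at most $\exp(-5^{-1/10}/2)<2/3$.

It therefore suffices to find pairs satisfying (6) whose correlations are separated or whose graphs differ. The bound $\mathrm{TV}(P_0,P_1)\le3N^{-2}$ implies (6), because coupling the samples one at a time shows that the left side is at least $(1-3N^{-2})^n\ge p^{-6/N}$.

**The parametric term.** Take identity transformations and correlations $0$ and $1/(100\sqrt N)$. The Kullback–Leibler divergence of the second $n$-sample law from the first is at most $10^{-4}\log p$, even without noise. Fact 3 gives (6): use its first bound for $p\le2^{20}$ and its second otherwise. The graphs differ, and the edge has strength at least $1/(100\sqrt N)$.

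This proves the $N^{-1/2}$ terms of Theorems 3 and 4. These terms dominate when $\sigma<1/N$, so assume $\sigma\ge1/N$ from now on.

**Choice of scales.** Set
$$B=C_3\sqrt{\log N},\qquad H=\frac{c_1\sigma}{\sqrt{\log N}},\qquad A=c_2H^s .$$
Choose $C_3$ large and $c_1$ small, so that the bounds in Lemmas 2 and 3 are at most $N^{-2}$. Then choose $c_2$ small. This ensures $AB\le c$ and $3A\le\sigma/e$. For every $\vartheta$ from Lemma 2, the derivatives of $A\,\psi\circ\vartheta$ of orders $1,\dots,s$ are at most $Cc_2$.

*Proof of Theorem 3.* Take the kernels from Lemma 3 and the corresponding functions $\vartheta_0,\vartheta_1$ from Lemma 2. Define
$$X^{(0)}=\big(2U_0+A\psi(\vartheta_0(U_0)),\ U_0+\xi\big),\qquad X^{(1)}=\big(U_1+\xi,\ 2U_1-2A\psi(\vartheta_1(U_1))\big).$$
Both vectors are nonparanormal. After standardizing the latent variables, every transformation has slope within $Cc_2$ of $\sqrt{4/3}$ and derivatives of orders $2,\dots,s$ at most $Cc_2$. They therefore lie in $\mathcal F_s$. The latent correlations are
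$$\rho_0=\tfrac12,\qquad\rho_1=\sqrt{1-1/v_1}\in\big[\tfrac12+\tfrac14A^2,\ \tfrac12+A^2\big].$$

Given $U_i+\xi$, the variable $U_i$ is Gaussian with variance $1-1/v_i\in[1/4,1]$. Applying Lemma 2 conditionally shows that the noisy law of $X^{(i)}$ is within $N^{-2}$ of the noisy law of the corresponding vector in Lemma 3. Adding noise cannot increase total variation, so $\mathrm{TV}(P_0,P_1)\le3N^{-2}$.

An estimate with error below $A^2/8$ identifies every block. Since $A^2\asymp(\sigma^2/\log N)^s$, the theorem follows. ∎

*Proof of Theorem 4.* We hide a small Gaussian component inside a bounded variable by matching moments, as is done for mixtures with unknown variance (Wu and Yang, 2020; Kotekal, 2024).

**Step I: moment matching.** Put $\epsilon=c_3\ell^{-(s+4)}$ and $R=\psi(y')+\sqrt\epsilon\,\xi$. Here $y'$ is uniform on $[0,1]$ and $\xi$ is an independent standard normal. Let $\mathsf T_j$ be the Chebyshev polynomials, and set
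$$a_j=\mathbb E\,\mathsf T_j(R),\qquad\kappa(y)=1+2\sum_{j=1}^{2\ell}a_j\cos(2\pi jy).$$
For $j\ge1$ we have $\mathbb E\,\mathsf T_j(\psi(y'))=0$. Markov's polynomial inequality gives $|\mathsf T_j^{(k)}|\le j^{2k}$ on $[-1,1]$. Expanding in $\xi$, for small $c_3$ and $j\le2\ell$,
$$|a_j|\le\sum_{k\ge1}\frac{(\epsilon j^4/2)^k}{k!}\le\epsilon j^4 .$$
The derivatives of $\kappa-1$ of orders $0,\dots,s-1$ are thus at most $C\epsilon\ell^{s+4}$. So $\kappa$ is $\eta_0$-flat for small $c_3$.

If $y$ has density $\kappa$, then $\mathbb E\,\mathsf T_j(\psi(y))=a_j$ for $j\le2\ell$. Hence $\psi(y)$ and $R$ share their first $2\ell$ moments.

**Step II: two graphs.** Let $U,\xi_1,\xi_3$ be further independent standard normals. Put
$$Z_j=\tfrac12U+\tfrac{\sqrt3}{2}\xi_j\quad(j=1,3),\qquad U'=U+A\sqrt\epsilon\,\xi .$$
The graph of $(Z_1,U,Z_3)$ is a path. Its precision matrix has edge entries $-2/3$ and column norms at most $3$.

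In contrast, $\mathrm{Cov}(Z_1,Z_3\mid U')\ge\epsilon A^2/8$, and the conditional covariance matrix has determinant at most one. So the standardized vector $(Z_1,U',Z_3)$ has $|\Omega_{13}|\ge\epsilon A^2/8$. Its other precision entries are close to those of the path, so its graph is a triangle. Both matrices lie in $\mathcal G(\theta,4)$ whenever $\theta\le\epsilon A^2/8$.

**Step III: the observations.** Leave the first and third coordinates untransformed. Consider the middle coordinates
$$U+A\psi(y)\qquad\text{and}\qquad U'+A\psi(y')=U+AR .$$
Given $(Z_1,Z_3)$, the variable $U$ is Gaussian with variance $3/5$. Put $k=2\ell+1$. We have $\|\gamma_{3/5}^{(k)}\|_1\le(5/3)^{k/2}\sqrt{k!}$ and $\mathbb E|R|^k\le(1+\sqrt{\epsilon k})^k\le2^k$. Taylor's formula and Step I bound the conditional $L^1$ distance by
$$\frac{A^k}{k!}\|\gamma_{3/5}^{(k)}\|_1(1+2^k)\le2(3A)^k\le2(\sigma/e)^{2\ell+1}\le N^{-2}.$$

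Finally, apply Lemma 2 conditionally on $(Z_1,Z_3)$, with kernel $\kappa$ for $U$ and kernel $1$ for $U'$. This replaces the middle coordinates by transformations in $\mathcal F_s$ and gives $\mathrm{TV}(P_0,P_1)\le3N^{-2}$. Since $\epsilon A^2\asymp\ell^{-(s+4)}(\sigma^2/\log N)^s$, the theorem follows. ∎

*Proof of Corollary 5.* Part 1 follows from Corollary 2. For part 2, an estimator can always add noise and discard samples. It therefore suffices to treat $n=\lfloor\theta^{-k}\log p\rfloor$ and $\sigma^2=C_4\theta^{1/s}\log(1/\theta)$.

For small $\theta$ we have $\sigma\le\theta^{1/(4s)}$, so $\ell\le1+4sk$. The threshold in Theorem 4 is then at least $c(1+4sk)^{-(s+4)}(C_4/k)^s\theta$. This exceeds $\theta$ for large $C_4$. ∎

### B.2 Supporting Lemmas

*Proof of Lemma 2.*

**Step I: the displaced nodes.** Define
$$e(z,y)=\int_0^y(\kappa(Hz,y')-1)\,dy',\qquad E(t)=\int K(t-z)\,e(z,t)\,dz,$$
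$$n_l(x)=\int_0^x[K(l+x')-K(l)]\,dx'\qquad(l\in\mathbb Z).$$
The function $e$ is 1-periodic in $y$. We solve for $d$ in
$$d(t)+\sum_{l\in\mathbb Z}n_l(d(t+l))=E(t). \tag{7}$$
Work in the Banach algebra of $C^s$ functions with finite norm $\|d\|=\sum_{k\le s}\|d^{(k)}\|_\infty/k!$. Flatness gives $\|E\|\le C\eta_0$.

Since $K$ is entire, the sum in (7) equals
$$\sum_{k\ge1}\frac1{(k+1)!}\sum_lK^{(k)}(l)\,d(t+l)^{k+1}.$$
By Fact 4,
$$\sum_l|K^{(k)}(l)|\le\|K^{(k)}\|_1+\|K^{(k+1)}\|_1\le3\cdot2^k\|K\|_1 .$$
On the ball $\|d\|\le\delta$, the sum in (7) is therefore Lipschitz in $d$ with constant $3\|K\|_1(e^{2\delta}-1)$, and it vanishes at $d=0$. Choose $\delta\le1/2$ so that this constant is at most $1/2$. Then choose $\eta_0$ so that $\|E\|\le\delta/2$. The contraction principle gives a solution with $\|d\|\le\delta$.

The function $\zeta(t)=t+d(t)$ has $\zeta'\in[1/2,3/2]$. Hence $\vartheta(u)=\zeta^{-1}(u/H)$ has the stated derivative bounds.

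**Step II: exact quadrature.** Let $G$ be a Schwartz function with spectrum in $[-1,1]$. By Poisson summation, for every $y$,
$$G(z)=\sum_{i\in\mathbb Z}G(i+y)K(z-i-y),\qquad\sum_{i\in\mathbb Z}G(i+y)=\int G .$$
The first identity gives
$$\int_{j+y}^{j+y+x}G=xG(j+y)+\sum_iG(i+y)\,n_{j-i}(x).$$
Put $x=d(j+y)$, sum over $j$ and use (7). All sums converge absolutely, and
$$\sum_j\int_{j+y}^{\zeta(j+y)}G=\sum_iG(i+y)E(i+y)=\int G(z)e(z,y)\,dz .$$
The last equality uses the first identity again, the evenness of $K$ and the periodicity of $e$. Differentiating in $y$ and using the second identity gives
$$\sum_jG(\zeta(j+y))\,\zeta'(j+y)=\int G(z)\kappa(Hz,y)\,dz .$$
Multiply by any bounded 1-periodic function $w(y)$, integrate over $[0,1]$ and rescale by $H$. For every Schwartz $G$ with spectrum in $[-1/H,1/H]$, we obtain
$$\int G(u)\,w(\vartheta(u))\,du=\int G(u)\int_0^1w(y)\kappa(u,y)\,dy\,du . \tag{8}$$

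**Step III: total variation.** Let $U\sim\mathcal N(\mu,v)$. The Fourier transform of $\gamma_v-K_{4H}*\gamma_v$ vanishes on $|\omega|\le1/(4H)$ and has Gaussian decay. By Fact 4, this function has $L^1$ norm at most $Ce^{-c/H^2}$.

For $|t|\le1/(4H)$, apply (8) with
$$G(u)=e^{\mathrm it\lambda u}(K_{4H}*\gamma_v)(u-\mu),\qquad w(y)=e^{\mathrm it\alpha\psi(y)}.$$
The two characteristic functions therefore differ by at most $Ce^{-c/H^2}$ at these $t$, before noise is added. At all other $t$, they differ by at most $2$.

Multiply by $e^{-\sigma^2t^2/2}$ and invert. The two noisy densities differ uniformly by at most $\varepsilon=C\sigma^{-1}e^{-c\sigma^2/H^2}$. Both laws have second moment at most $C$ about $\lambda\mu$. Their $L^1$ distance is thus at most $2x\varepsilon+C/x^2$ for every $x>0$. Taking $x=\varepsilon^{-1/3}$ proves the lemma, with new constants. ∎

*Proof of Lemma 3.* Let $\mu$ be a finite signed measure on pairs $(u,x)$. Write $\mathcal T_0\mu$ and $\mathcal T_1\mu$ for the images of $\mu\otimes\mathcal N(0,1)$ under
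$$(u,x,\xi)\mapsto(x,u+\xi)\qquad\text{and}\qquad(u,x,\xi)\mapsto(u+\xi,x),$$
respectively. Both operators are contractions in total variation. Put $\alpha_0=A$ and $\alpha_1=-2A$.

**Step I: one law with two descriptions.** Let $(G_1,G_2)$ be centred Gaussian with variances $4/3$ and covariance $2/3$. Each coordinate equals half the other plus an independent standard normal. Let $y$ be independent and uniform on $[0,1]$, and let $\Pi_0$ be the law of $(G_1+A\psi(y),G_2)$.

Taking $u=G_1/2$ or $u=G_2/2+A\psi(y)$ shows that $\Pi_0=\mathcal T_0\mu_0=\mathcal T_1\mu_1$. Here $\mu_i$ is the image of $b_i(u,y)\,du\,dy$ under $(u,y)\mapsto(u,2u+\alpha_i\psi(y))$, and
$$b_0(u,y)=\gamma_{1/3}(u),\qquad b_1(u,y)=\gamma_{1/3}(u-A\psi(y)).$$
Under $\mu_1$, the variable $u$ is not Gaussian. The next step corrects this.

**Step II: correcting the first marginal.** Expand $\gamma_{v_1}$ in its variance, using $\partial_w\gamma_w=\gamma_w''/2$. Also expand $\mathbb E\gamma_{v_0}(\cdot-A\psi(y))$ in the shift. Both expansions begin with $\gamma_{v_0}+\frac{A^2}4\gamma_{v_0}''$, and the odd moments of $\psi(y)$ vanish. The integral remainders give
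$$\gamma_{v_1}-\mathbb E\gamma_{v_0}(\cdot-A\psi(y))=\int\gamma_w^{(4)}(\cdot-a)\,\nu(dw,da), \tag{9}$$
where $\nu$ is a signed measure on $[v_0,v_1]\times[-A,A]$ of total variation at most $A^4$.

Put $\beta=\sqrt{1-1/w}$. Then $\beta\ge1/2$ and $|1/\beta-2|\le2A^2$. Fix a smooth probability density $\chi$ supported in $[-1/8,1/8]$, and let $\chi_A=A^{-1}\chi(\cdot/A)$. Define
$$R_{w,a}(x_1,x_2)=\gamma_w(x_1-a)\,(\chi_A*\gamma)(x_2-\beta x_1),$$
$$\mathcal L_\beta=\beta^{-1}\partial_1^2(\partial_1+\beta\partial_2)(\beta\partial_1+\partial_2),\qquad\Pi=\Pi_0+\int\mathcal L_\beta R_{w,a}\,d\nu .$$
Integrating the correction over $x_1$ gives zero. Integrating it over $x_2$ gives (9). So the signed measure $\Pi$ has first marginal $\gamma_{v_1}$ and second marginal $\gamma_{v_0}$.

**Step III: the correction also has two descriptions.** We claim that $R_{w,a}=\mathcal T_0S_0=\mathcal T_1S_1$, where
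$$S_0(u,x)=\gamma_w(x-a)\,\chi_A(u-\beta x),$$
$$S_1(u,x)=\gamma_{w-1}(u-a)\,\chi_A\big(x-u/\beta+a(1/\beta-\beta)\big).$$
The first equality is immediate. For the second, $R_{w,a}$ is the density of $(a+G,\ \beta a+G'+V)$. Here $G\sim\mathcal N(0,w)$, $G'=\beta G+\xi$, and $V\sim\chi_A$ is independent of $(G,\xi)$. Since $\beta^2w=w-1$, we also have $G'\sim\mathcal N(0,w)$ and $G=\beta G'+\xi'$, with $\xi'$ standard normal and independent of $G'$. Taking $u=a+\beta G'$ gives $S_1$.

Derivatives pass through $\mathcal T_i$. The pair $(\partial_1,\partial_2)$ becomes $(\partial_x,\partial_u)$ for $i=0$, and $(\partial_u,\partial_x)$ for $i=1$. With this reading,
$$\Pi=\mathcal T_i(\mu_i+e_i),\qquad e_i=\int\mathcal L_\beta S_i\,d\nu .$$
By Step II, the $u$-marginal of $\mu_i+e_i$, convolved with $\gamma$, equals $\gamma_{v_i}$. Fourier uniqueness shows that this marginal is $\gamma_{v_i-1}$, and the equality is pointwise by continuity.

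**Step IV: the correction is small.** The factor $\partial_x+\beta\partial_u$ annihilates the $\chi_A$ term of $S_0$. The factor $\beta\partial_u+\partial_x$ annihilates the $\chi_A$ term of $S_1$. So in every term of $\mathcal L_\beta S_i$, at least one of the four derivatives falls on the Gaussian factor.

Let $|u|\le B$ and $AB\le1/16$. On the support of $S_0$ we have $|x-2u|\le A/4+2A^2B$. On the support of $S_1$ we have $|x-2u|\le A/8+3A/2+2A^2B$. In both cases,
$$e_i(u,x)=0\quad\text{unless}\quad|x-2u|\le\tfrac78|\alpha_i| . \tag{10}$$
On these supports, the $l$th derivative of the Gaussian factor is at most $C_lB^l\gamma_{v_i-1}(u)$. Indeed, its argument and variance differ by $O(A)$ and $O(A^2)$ from those of $\gamma_{4/3}(2u)=\frac12\gamma_{1/3}(u)$ when $i=0$, and from those of $\gamma_{v_1-1}(u)$ when $i=1$. Consequently, for $0\le j\le s-1$,
$$|\partial_x^je_i(u,x)|\le CA^4\sum_{l=1}^{4+j}B^lA^{-1-(4+j-l)}\gamma_{v_i-1}(u)\le C\,(AB)\,A^{-1-j}\gamma_{v_i-1}(u). \tag{11}$$
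Gaussian decay also shows that $\mu_i$ and $|e_i|$ give mass at most $Ce^{-cB^2}$ to $\{|u|>B\}$.

**Step V: the kernels.** Set $\kappa_i=1$ for $|u|>B$. For $|u|\le B$, set
$$\kappa_i(u,y)=\frac{b_i(u,y)+\pi|\alpha_i|\,|\sin2\pi y|\;e_i\big(u,2u+\alpha_i\psi(y)\big)}{\gamma_{v_i-1}(u)}.$$
The factor multiplying $e_i$ is half the Jacobian of the two-to-one map $y\mapsto2u+\alpha_i\psi(y)$. By (10), the image of $\gamma_{v_i-1}(u)\kappa_i(u,y)\,du\,dy$ therefore equals $\mu_i+e_i$ on $\{|u|\le B\}$. Step III then gives $\int_0^1\kappa_i\,dy=1$.

By (10), the second term vanishes near the zeros of $\sin 2\pi y$, so $\kappa_i$ is smooth in $y$. The function $b_i/\gamma_{v_i-1}-1$ and its $y$-derivatives up to order $s-1$ are at most $CAB$ on $|u|\le B$. Together with (11), this shows that $\kappa_i$ is $CAB$-flat. It is thus $\eta_0$-flat when $AB\le c$.

Each of the two laws in the lemma is $\mathcal T_i$ applied to a probability measure that agrees with $\mu_i+e_i$ on $\{|u|\le B\}$ and has Gaussian $u$-marginal. Both laws are therefore within $Ce^{-cB^2}$ of $\Pi$. ∎

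## Appendix C. Useful Facts

**Fact 1 (Empirical measures).** The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\widehat G-G\|_\infty\le Cm^{-1/2}$ for $m$ samples. For at most $m^2$ events of probability at most $a$, Bernstein's inequality and a union bound show that the largest error of an empirical frequency has mean at most $C(\sqrt{a(\log m)/m}+(\log m)/m)$. See Boucheron et al. (2013).

**Fact 2 (Normal quantiles).** If $u,v\in[a,1-a]$ with $a>0$, then
$$|\Phi^{-1}(u)-\Phi^{-1}(v)|\le C\log(1+|u-v|/a).$$
This follows by integrating $(\Phi^{-1})'(w)\le C/w+C/(1-w)$.

**Fact 3 (Testing).** The Pinsker and Bretagnolle–Huber inequalities state that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2).

**Fact 4 (Fourier bounds).** If $u\in L^1$ has spectrum in $[-a,a]$, then $\|u'\|_1\le a\|u\|_1$ (Bernstein's inequality). For Schwartz $u$, Cauchy–Schwarz and Plancherel give $\|u\|_1\le C(\|\mathscr Fu\|_2+\|(\mathscr Fu)'\|_2)$.
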